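\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,booktabs,array,algorithm,algorithmic,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\lev}{\operatorname{lev}}
\allowdisplaybreaks

\begin{document}
\title{Sharp Gradient Convergence Bounds for Federated Multi-Agent Reinforcement Learning under a Resource Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu, Li, Zhao and Zhang bounded the expected squared gradient norm of federated multi-agent reinforcement learning (FMARL) when agents mix their gradients over a graph between periodic server rounds. The graph enters their bound through its algebraic connectivity. This paper improves the bound in two ways under the same smoothness and noise assumptions, and proves both improvements optimal up to absolute constants. 1) For their algorithm, we determine the worst-case error for every graph, every allocation of local updates and every choice of decay weights. The graph term is governed by an average of square roots of return probabilities, and can be polynomially smaller than even the average over the whole spectrum. 2) For every number of iterations and every budget on uploads, device-to-device messages and computation, we determine the smallest error that any randomized adaptive protocol can guarantee. Mini-batch aggregation along a suitable forest attains it. For example, on a ring of $m$ agents, $\Theta(m^2)$ uploads in total are necessary and sufficient for linear speedup over a wide range of horizons.
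\end{abstract}

\section{Introduction}
In FMARL, several agents collect experience separately and train one policy together by stochastic gradient descent (SGD). A remote server can combine their gradients, but uploads are expensive and can take place only once per period. Device-to-device (D2D) links are cheaper and always available, but they reach only nearby agents. The designer has to decide how much of each resource to spend.

Xu \emph{et al.} \cite{xu} studied this problem for smooth non-convex objectives. Their main result, \cite[Theorem 2]{xu}, concerns a consensus-based method in which the agents perform $E$ rounds of gradient mixing before each local update. It states that mixing multiplies the error due to local drift by $(1-\epsilon\mu_2)^{2E}$, where $\mu_2$ is the algebraic connectivity and $\epsilon$ is the mixing step size. They then rate a method by its error reduction per unit of resource cost.

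This leaves two questions. The first is which property of the graph really controls the error of the method. The second is how small the error can be made at a given cost by any method. Recent analyses of decentralized SGD replace the spectral gap by the whole spectrum \cite{takezawa}, and the optimal training \emph{time} on a network is known up to a logarithmic factor \cite{tr}. The former are upper bounds, and the latter does not charge for communication. This paper answers both questions. Table \ref{tab:diff} compares it with the closest work.

\begin{table}[h]
\centering\footnotesize
\renewcommand\arraystretch{1.2}
\caption{Comparison with the closest papers.}\label{tab:diff}
\begin{tabular}{m{0.45\linewidth}|m{0.45\linewidth}}
\toprule
\multicolumn{2}{c}{\textbf{Error of a given averaging method}}\\\midrule
\cite{xu}: Upper bound through the algebraic connectivity. & \textbf{Here}: Matching upper and lower bounds for the same algorithm on every graph.\\\hline
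\cite{takezawa}: Upper bound for parameter mixing through an average over all eigenvalues. & \textbf{Here}: A quantity that can be polynomially smaller than the spectral average, and is attained.\\\midrule
\multicolumn{2}{c}{\textbf{Best error with limited resources}}\\\midrule
\cite{tr,tyurin}: Time only; zero-respecting methods; logarithmic gaps. & \textbf{Here}: Time and cost jointly; all randomized adaptive protocols; a constant gap.\\\hline
\cite{swang,hoss,lin,ren}: Resources allocated within one algorithm by means of an upper bound. & \textbf{Here}: The optimum over all protocols.\\
\bottomrule
\end{tabular}
\end{table}

The contributions are the following.
\begin{itemize}
\item We find the worst-case error of the periodic averaging, decay-based and consensus-based methods of \cite{xu}, and of their combinations, up to absolute constants (Theorem 1). This also corrects the bounds of \cite{xu} for unequal numbers of local updates.
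\item We find the min-max error for every graph, period, set of agent speeds, deadline and resource budget, again up to absolute constants (Theorem 2).
\item For equal speeds, we express the min-max error through partial covering numbers of the graph (Corollary 1). In particular, the drift term of \cite{xu} can be removed while the number of uploads is reduced (Corollary 2).
\end{itemize}

Section II reviews earlier work, and Section III recalls the bound to be improved. Section IV sets up the model. Sections V and VI state the two theorems, Section VII evaluates them on two networks, and Section VIII concludes. The proofs are in the appendices.

\section{Related Works}
Convergence bounds for SGD with local updates and gossip usually involve the spectral gap of the mixing matrix \cite{wj,kolo}, also when gossip is combined with periodic global averaging \cite{pga}. Vogels \emph{et al.} \cite{vogels} argued that the variance reduction produced by mixing describes a graph better. Takezawa, Koloskova and Stich \cite{takezawa} obtained non-convex bounds involving all eigenvalues, by using the independence of the agents' noises. We use the same independence. We then average the agents' deviations instead of their squares, which is what makes our bound tight. The piecewise quadratic function in our matching lower bound comes from work on convex local SGD \cite{local,glasgow}.

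For optimality over all algorithms, Woodworth \emph{et al.} introduced the graph oracle model \cite{graph} and settled the convex case with intermittent communication up to logarithms \cite{wbss}. The closest result to our second theorem is due to Tyurin and Richt\'arik \cite{tr}. Their Fragile SGD aggregates mini-batches along a tree, and they prove it time-optimal among zero-respecting methods up to a factor $\log m$. Tyurin \cite{tyurin} treats bandwidth limits up to polylogarithmic factors. With an unlimited budget, our upper bound is essentially that of Fragile SGD. Our contribution is the characterization for every finite budget.

Resource budgets in federated and decentralized learning are studied in \cite{swang,ren}, and D2D aggregation with one upload per cluster appears in \cite{hoss,lin}. These papers tune particular algorithms. Our lower bound over all protocols builds on the chain constructions and hidden random directions of Carmon \emph{et al.} \cite{carmon} and Arjevani \emph{et al.} \cite{arjevani}. The oracle of \cite{arjevani} reveals a whole link of the chain with small probability, so one lucky agent can advance. Ours reveals a small piece of a link on each call. Spreading information over many calls in this way is familiar from finite-sum lower bounds \cite{ws}.

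\section{Preliminaries}
As in \cite{xu}, the policy has parameters $\theta\in\mathbb R^d$, and the learning task is represented by a risk function $F$ shared by all agents. Each gradient evaluation returns $g(\theta;\xi)$ for a fresh independent sample $\xi$. All agents start from the same point $\bar\theta_0$.

\smallskip\noindent\textbf{Assumption 1 (\underline{A1})} For given $L,\Delta>0$ and $\beta,\sigma\ge0$:
\begin{itemize}
\item[1.] $\nabla F$ is $L$-Lipschitz, and $F(\bar\theta_0)-\inf F\le\Delta$;
\item[2.] $\E\, g(\theta;\xi)=\nabla F(\theta)$ and $\E\|g(\theta;\xi)-\nabla F(\theta)\|^2\le\beta\|\nabla F(\theta)\|^2+\sigma^2$ for all $\theta$.
\end{itemize}
An \emph{instance} is a pair $(F,g)$ satisfying \underline{A1}, in any dimension. We write $\asymp$ for equality up to absolute constant factors, and $\mathrm I(\cdot)$ for the indicator function.

There are $m$ agents on a connected undirected graph $G$, with neighbor sets $\Omega_i$. Its Laplace matrix $\mathbf{La}$ has eigenvalues $0=\mu_1<\mu_2\le\dots\le\mu_m$. For $0<\epsilon<1/(1+\max_i|\Omega_i|)$, the matrix $\mathbf P=\mathbf I-\epsilon\mathbf{La}$ is symmetric, nonnegative and doubly stochastic. Training lasts $K$ iterations, and the server is available once every $\tau$ iterations. With $\bar\theta_k$ the mean of the agents' models, the error is
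\[
\mathcal E=\frac1K\sum_{k=0}^{K-1}\E\|\nabla F(\bar\theta_k)\|^2 .
\]
According to \cite[Theorem 2]{xu}, if $\tau$ divides $K$ and the learning rate satisfies
\begin{equation}\label{eq:oldstep}
\eta L(1+\beta/m)+2\eta^2L^2\tau\beta+\eta^2L^2\tau(\tau+1)\le1,
\end{equation}
then the consensus-based method has
\begin{equation}\label{eq:old}
\mathcal E\le\frac{2\Delta}{\eta K}+\frac{\eta L\sigma^2}{m}+\eta^2L^2\sigma^2(\tau+1)(1-\epsilon\mu_2)^{2E}.
\end{equation}

\section{System Model and Problem Formulation}
\subsection{Local Updates}
All methods of \cite{xu} have the following form. Let $\mathbf M=\mathbf P^E$, and fix weights $D_{j,i}\in[0,1]$, not all zero, for $0\le j<\tau$ and $1\le i\le m$. In a period that starts from the common model $\bar\theta$, agent $i$ holds after $j$ iterations
\begin{equation}\label{eq:update}
\theta_{j,i}=\bar\theta-\eta\sum_{y<j}\sum_{l=1}^m M_{il}D_{y,l}\,g(\theta_{y,l};\xi_{y,l}).
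\end{equation}
The next period starts from $\frac1m\sum_i\theta_{\tau,i}$. The consensus-based method has $D_{j,i}=\mathrm I(j<\tau_i)$, where $\tau_i$ is the number of gradients that agent $i$ computes per period. The decay-based method has $\mathbf M=\mathbf I$ and $D_{j,i}=\mathrm I(j<\tau_i)D(j)$ for a decay function $D$.

\subsection{Resource Cost}
To compare arbitrary methods, we describe what the system allows. Iteration $k\in\{1,\dots,K\}$ has up to three phases.
\begin{itemize}
\item \emph{Sampling.} A \emph{job} is one gradient evaluation, at a point fixed when the job starts. It occupies agent $i$ for $h_i\in\{1,\dots,\tau\}$ consecutive sampling phases and costs $C_2$. This is the wall-clock model of \cite[Section IV-A]{xu} with fixed integer times, so that $\tau_i=\lfloor\tau/h_i\rfloor$.
\item \emph{Exchange.} There are $E\ge1$ rounds in which agents may send messages to neighbors. Each message costs $W$, which is $W_1+W_2$ in \cite{xu}.
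\item \emph{Server.} If $\tau$ divides $k$, agents may upload messages at cost $C_1$ each. The server then broadcasts to all agents. As in \cite{xu}, the broadcast is free.
\end{itemize}
The prices are arbitrary nonnegative numbers. When all $h_i=1$, the consensus-based method uses $mK$ jobs, $EK\sum_i|\Omega_i|$ D2D messages and $mK/\tau$ uploads.

\subsection{Optimization Objective}
In a \emph{protocol}, each action of an agent or of the server is a measurable function of its own history and a shared random seed. This includes the decision whether to act. Messages may have any size. The output $\hat\theta$ may depend on everything observed in the system, so $\mathcal E$ is covered by taking $\hat\theta=\bar\theta_k$ for a uniformly random $k$. For a budget $B>0$, define
\begin{equation}
\psi^*(K,B)=\inf_{\text{protocols}}\ \sup_{\text{instances}}\ \E\|\nabla F(\hat\theta)\|^2,
\end{equation}
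where the infimum is over protocols whose expected cost is at most $B$ on every instance. The utility function of \cite{xu} weighs a guaranteed error against a cost, and $\psi^*$ describes which such pairs are achievable.

\section{Convergence Bound of Periodic Averaging with Decay and Consensus}
For the method \eqref{eq:update}, put
\begin{equation}\label{eq:gamma}
\nu=\frac1m\sum_{j,i}D_{j,i},\qquad \nu_2=\frac1m\sum_{j,i}D_{j,i}^2,\qquad
\Gamma_{j,i}=\Big(\sum_{y<j}\sum_l M_{il}^2D_{y,l}^2\Big)^{1/2},\qquad
\Gamma=\frac1{m\nu}\sum_{j,i}D_{j,i}\Gamma_{j,i}.
\end{equation}
Without decay, $\nu=\nu_2$ is the mean number of local updates. The number $\Gamma_{j,i}$ measures the noise accumulated by agent $i$ in the first $j$ iterations of a period.

\smallskip\noindent\textbf{Theorem 1 (\underline{T1})} \textit{Suppose that $\tau$ divides $K$ and}
\begin{equation}\label{eq:step}
\eta L\big(\tau+\sqrt{\beta\tau}+\beta/m\big)\le\tfrac1{20}.
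\end{equation}
\textit{On every instance, the method \eqref{eq:update} satisfies $\mathcal E\le26\,\psi_1^{(\mathrm S)}$, where}
\begin{equation}\label{eq:sharp}
\psi_1^{(\mathrm S)}=\frac{\tau\Delta}{\nu\eta K}+\frac{\eta L\sigma^2\nu_2}{m\nu}+\eta^2L^2\sigma^2\Gamma^2 .
\end{equation}
\textit{Conversely, if $\eta L\nu K/\tau\ge6$, some one-dimensional instance has $\mathcal E\ge c_*\psi_1^{(\mathrm S)}$, where $c_*>0$ is an absolute constant. If $\eta L\nu K/\tau<6$, some instance has $\mathcal E\ge L\Delta/24$.}

The proof is in Appendix B.

\smallskip\noindent\emph{Remarks:} The range \eqref{eq:step} is the range \eqref{eq:oldstep} up to a constant. It implies \eqref{eq:oldstep}, and if $\eta$ satisfies \eqref{eq:oldstep}, then $\eta/60$ satisfies \eqref{eq:step}.

To compare the graph terms, let all weights equal $1$. Let $p_i=(\mathbf P^{2E})_{ii}$, the probability that the random walk $\mathbf P$ returns to $i$ after $2E$ steps. By Jensen's inequality,
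\begin{equation}\label{eq:compare}
\Gamma^2=\Big(\frac1\tau\sum_{j<\tau}\sqrt j\Big)^2\Big(\frac1m\sum_i\sqrt{p_i}\Big)^2\le\frac{\tau-1}2\cdot\frac1m\sum_{i=1}^m(1-\epsilon\mu_i)^{2E}.
\end{equation}
The right side is the counterpart, for this method, of the full-spectrum bound of \cite{takezawa}. Its summand $i=1$ is absorbed by the second term of \eqref{eq:sharp}. Replacing the other summands by the largest one gives the factor in \eqref{eq:old}, provided the largest is at $i=2$, as it is when $\epsilon\mu_m\le1$. Section VII-A shows that each of these two relaxations can lose a factor $\sqrt m$.

The factor $\tau/\nu$ in the first term is absent from \cite{xu}, whose descent lemma treats every agent as active with unit weight. It cannot be dropped. For $\sigma=0$, Appendix B gives $\mathcal E\ge9\tau\Delta/(32\nu\eta K)$, which exceeds the right side of \eqref{eq:old} once $\nu\le\tau/8$. We therefore compare with \eqref{eq:old} only for equal speeds.

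\section{Convergence Bound under a Resource Budget}
\subsection{Forest-based Method}
By \underline{T1}, further progress requires a different use of the resources. A \emph{plan} $\mathcal P$ consists of a rooted forest in $G$, not necessarily spanning, and integers $n_i\ge0$ on its vertices with $n(\mathcal P)=\sum_in_i\ge1$. Suppose that the forest has $q$ trees and $f$ edges. The \emph{duration} $t(\mathcal P)$ is the least positive integer $t$ such that
\[
\text{every tree has depth at most }Et,\qquad n_ih_i\le t\ \text{ for all } i,\qquad t\ge\tau\ \text{ if }q\ge2 .
\]
The \emph{cost} is $c(\mathcal P)=C_2n(\mathcal P)+Wf+C_1q\,\mathrm I(q\ge2)$. With the convention $B/0=\infty$, define
\begin{equation}
R(\mathcal P)=\min\Big\{\frac K{t(\mathcal P)},\frac B{c(\mathcal P)}\Big\},\qquad
\Psi(R,n)=\frac{L\Delta}R\Big(1+\frac\beta n\Big)+\sqrt{\frac{L\Delta\sigma^2}{Rn}} .
\end{equation}
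Algorithm 1 repeats a plan for as long as the deadline and the budget allow.

\begin{algorithm}[h]
\caption{The forest-based method.}
\begin{algorithmic}[1]
\REQUIRE a plan $\mathcal P$ and the initial model $\theta_0=\bar\theta_0$;
\STATE Set $R=\lfloor R(\mathcal P)/4\rfloor$ and $n=n(\mathcal P)$; if $R=0$, return $\theta_0$;
\STATE Set $\eta=\min\{1/(L(1+\beta/n)),\ \sqrt{2\Delta n/(L\sigma^2R)}\}$;
\FOR{$r=0,\dots,R-1$}
\STATE Each root passes $\theta_r$ down its tree;
\STATE Each agent $i$ in the forest evaluates $n_i$ gradients at $\theta_r$;
\STATE The gradients are summed towards the roots, with one message per edge;
\STATE If $q\ge2$, the roots upload their sums in the next server phase, and the server broadcasts the total;
\STATE The roots set $\theta_{r+1}=\theta_r-(\eta/n)\times(\text{sum of the $n$ gradients})$;
\ENDFOR
\STATE Return $\theta_r$ for a uniformly random $r\in\{0,\dots,R-1\}$.
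\end{algorithmic}
\end{algorithm}

\noindent\textbf{Theorem 2 (\underline{T2})} \textit{There is an absolute constant $c_*>0$ such that, for all values of the parameters in Sections III and IV,}
\begin{equation}\label{eq:main}
c_*\,\psi_1^{(\mathrm F)}\le\psi^*(K,B)\le16\,\psi_1^{(\mathrm F)},\qquad
\psi_1^{(\mathrm F)}=\min\Big\{L\Delta,\ \min_{\mathcal P}\Psi\big(R(\mathcal P),n(\mathcal P)\big)\Big\}.
\end{equation}
\textit{The upper bound is attained by Algorithm 1 with a minimizing plan, or by returning $\bar\theta_0$.}

The proof is in Appendix C.

\smallskip\noindent\emph{Remarks:} Algorithm 1 follows a fixed schedule, sends one vector per message and never exceeds the budget. The lower bound allows adaptive schedules, unlimited messages and a budget that holds only in expectation. Hence local updates, decay, gradient tracking, momentum and event-triggered communication can improve the worst-case error at a given cost by at most a constant factor. The lower bound uses instances of large dimension. It also charges per message, as \cite{xu} does, so it does not address pricing by the bit.

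\subsection{Agents of Equal Speed}
For equal speeds, the search over forests reduces to two integers. Let $\kappa(a,r)$ be the least number of balls of radius $r$ in $G$ whose union contains at least $a$ agents.

\smallskip\noindent\textbf{Corollary 1 (\underline{C1})} \textit{Let all $h_i=1$ and $W\le C_1$. For integers $1\le a\le m$ and $t\ge1$, put $\kappa=\kappa(a,Et)$ and $c(a,t)=C_2at+W(a-1)+C_1\kappa\,\mathrm I(\kappa\ge2)$. Then}
\begin{equation}
\psi^*(K,B)\asymp\min\Big\{L\Delta,\ \min_{a,t}\Psi\Big(\min\Big\{\frac Kt,\frac B{c(a,t)}\Big\},\,at\Big)\Big\},
\end{equation}
\textit{where $(a,t)$ ranges over the pairs with $\kappa=1$ or $t\ge\tau$.}

\smallskip\noindent\textbf{Corollary 2 (\underline{C2})} \textit{Let all $h_i=1$ and $\Lambda=\sum_{i=1}^m(1-\epsilon\mu_i)^{2E\tau}\le m$. There is a protocol with at most $mK$ jobs, $mK/\tau$ D2D messages and $\Lambda K/\tau$ uploads that guarantees}
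\begin{equation}\label{eq:c2}
\E\|\nabla F(\hat\theta)\|^2\le32\Big[\frac{L\Delta}K\Big(\tau+\frac\beta m\Big)+\sqrt{\frac{L\Delta\sigma^2}{mK}}\Big].
\end{equation}

Both corollaries are proved in Appendix D.

\smallskip\noindent\emph{Remarks:} Condition \eqref{eq:oldstep} gives $\eta L(\tau+\beta/m)\le2$. So for every admissible $\eta$, the bracket in \eqref{eq:c2} is at most twice the sum of the first two terms of \eqref{eq:old}, and the third term is gone. Ordinary mini-batch SGD also removes that term, but it makes $m$ uploads per update. In \underline{C2}, the spectrum determines the number of uploads instead of the error, with the exponent $2E\tau$ in place of $2E$.

\section{Examples}
We evaluate the bounds analytically on two networks.

\subsection{A Well-Connected Core with Peripheral Agents}
Let $m\ge4$ and $k=\lfloor\sqrt m\rfloor$. Take a clique of $m-k$ agents, and attach the remaining $k$ agents as leaves to distinct members of the clique. Let $\epsilon=1/m$, $E=1$, $\tau\ge2$, and let all weights equal $1$. A member of the clique has $p_i\le(k+1)^2/m^2+1/m\le5/m$, and a leaf has $p_i\ge9/16$. Always $p_i\ge1/m$. Also $\mu_2\le1$, since the graph has a cut vertex. The drift term is therefore of order $\eta^2L^2\sigma^2\tau$ times
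\[
1\ \text{ in \eqref{eq:old}},\qquad m^{-1/2}\ \text{ with the spectral average in \eqref{eq:compare}},\qquad m^{-1}\ \text{ in \underline{T1}}.
\]
Only the last value shows that the drift on this graph never exceeds the order of the noise term $\eta L\sigma^2/m$.

\subsection{Uploads on a Ring}
Let $G$ be a ring, with $h_i=E=1$, $\beta=0$ and $L\Delta=\sigma^2=1$. Charge only for uploads, so that $C_1=1$ and $C_2=W=0$. Then
\begin{equation}\label{eq:ring}
\psi^*(K,B)\asymp\frac1{\sqrt{mK}}+\min\Big\{\frac1{K^{2/3}},\ \frac\tau K+\frac1{K^{1/2}B^{1/4}}\Big\}.
\end{equation}
To see this, apply \underline{C1} with $\kappa(a,t)=\lceil a/(2t+1)\rceil$. Pairs with $\kappa=1$ give $t/K+(Ka)^{-1/2}$, whose minimum is of order $K^{-2/3}+(mK)^{-1/2}$. Pairs with $\kappa\ge2$ give the order
\[
\frac tK+\frac a{Bt}+\frac1{\sqrt{Ka}}+\frac1{t\sqrt B}.
\]
As $t\ge\tau$ and $a\le m$, this is at least a constant times $\psi=\tau/K+(mK)^{-1/2}+K^{-1/2}B^{-1/4}$. When $\psi\le K^{-2/3}$, the pair $t=\lceil K\psi\rceil$, $a=\lceil1/(K\psi^2)\rceil$ attains $O(\psi)$. This proves \eqref{eq:ring}.

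For $m\tau^2\le K\ll m^3$, linear speedup, meaning error $O((mK)^{-1/2})$, thus takes $\Theta(m^2)$ uploads in total, independently of $K$. Mini-batch SGD through the server uses order $m\sqrt{mK}$ uploads to guarantee this error. By \underline{T1}, the consensus-based method with $\tau\ge2$ and a learning rate in \eqref{eq:step} has worst-case error $\Omega(\tau^{1/3}K^{-2/3})$. It reaches linear speedup only when $K=\Omega(m^3\tau^2)$, after $\Omega(m^4\tau)$ uploads.

\section{Conclusions}
We have determined, up to absolute constants, both the worst-case error of the methods of \cite{xu} and the best error available at a given deadline and cost. For agents of equal speed, the first depends on the graph through return probabilities and the second through partial covering numbers. Like \eqref{eq:old}, these results treat policy gradients as independent unbiased estimates for one common objective. They do not cover Markovian sampling, agents with different objectives, or models of small dimension.

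\appendices
\section{Proof Preliminaries}
\noindent\textbf{Lemma 1} (standard; see \cite{gl})\textbf{.} \textit{If $R\ge1$, the output of Algorithm 1 satisfies}
\[
\E\|\nabla F(\hat\theta)\|^2\le\frac{2L\Delta}R\Big(1+\frac\beta n\Big)+\sqrt{\frac{8L\Delta\sigma^2}{Rn}}.
\]
\begin{proof}
Since $\eta L(1+\beta/n)\le1$, smoothness gives $\E F(\theta_{r+1})\le\E F(\theta_r)-\frac\eta2\E\|\nabla F(\theta_r)\|^2+\frac{\eta^2L\sigma^2}{2n}$. Summing over $r$ bounds the error by $\frac{2\Delta}{\eta R}+\frac{\eta L\sigma^2}n$. Substitute the value of $\eta$.
\end{proof}

Next we construct the hard function for \underline{T2}. Fix once and for all two nonincreasing $C^\infty$ functions $\chi,\phi:[0,\infty)\to[0,1]$ with
\[
\chi=1\text{ on }[0,\tfrac14],\qquad\chi=0\text{ on }[\tfrac12,\infty),\qquad\phi'\le-\tfrac1{10}\text{ on }[\tfrac14,9],\qquad\phi=0\text{ on }[10,\infty).
\]
Let $u_{s,j}\in\mathbb R^{d_0}$, for $1\le s\le T$ and $1\le j\le N$, be unit vectors. Put $u_s=N^{-1/2}(u_{s,1},\dots,u_{s,N})$, a unit vector in $\mathbb R^{Nd_0}$. A point $x$ has blocks $x_1,\dots,x_T\in\mathbb R^{Nd_0}$, and $x_s$ has components $x_{s,j}\in\mathbb R^{d_0}$. Define $\rho_0=0$, $\rho_s=\|x_s-u_s\|^2$, $\pi(y)=\frac12(\|y\|-1)_+^2$, and
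\begin{equation}
H(x)=\sum_{s=1}^T\big[\pi(x_s)-\chi(\rho_{s-1})\phi(\rho_s)\big],\qquad \ell(x)=\max\{s\in\{0,\dots,T\}:\rho_s<\tfrac12\}.
\end{equation}
The gradient in block $s$ is
\begin{equation}\label{eq:gradH}
\nabla_sH(x)=\nabla\pi(x_s)+\omega_s\,(x_s-u_s),\qquad\omega_s=-2\big[\chi(\rho_{s-1})\phi'(\rho_s)+\chi'(\rho_s)\phi(\rho_{s+1})\big]\ge0,
\end{equation}
where the second summand of $\omega_s$ is omitted for $s=T$.

The oracle $\tilde g(x;\xi)$ draws $\xi$ uniformly from $\{1,\dots,N\}$. If $\ell(x)=T$, it returns $\nabla H(x)$. Otherwise it returns \eqref{eq:gradH} with one change in block $s=\ell(x)+1$. There, the vector $u_s$ in the factor $x_s-u_s$ is replaced by the vector whose component $\xi$ is $\sqrt N u_{s,\xi}$ and whose other components vanish. We say that the call \emph{reveals} all pairs $(s,j)$ with $s\le\ell(x)$ and, if $\ell(x)<T$, the pair $(\ell(x)+1,\xi)$.

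\smallskip\noindent\textbf{Lemma 2.} \textit{There is an absolute constant $L_0\ge1$ such that:}
\begin{itemize}
\item[(a)] \textit{$\nabla H$ is $L_0$-Lipschitz and $H(0)-\inf H\le T$;}
\item[(b)] \textit{$\|\nabla H(x)\|\ge1/10$ whenever $\ell(x)<T$;}
\item[(c)] \textit{$\tilde g$ is unbiased, and $\|\tilde g(x;\xi)-\nabla H(x)\|^2\le L_0^2(N-1)\,\mathrm I(\ell(x)<T)$;}
\item[(d)] \textit{$\ell(x)$ depends on $u_{s,j}$ only through $\langle x_{s,j},u_{s,j}\rangle$, and so does the answer to a call that does not reveal $(s,j)$.}
\end{itemize}
\begin{proof}
(a) The function $\pi$ is half the squared distance to the unit ball, so it is convex with $1$-Lipschitz gradient. The map $y\mapsto\chi(\|y\|^2)$ has gradient $2\chi'y$ and Hessian $2\chi'\mathbf I+4\chi''yy^\top$, and likewise for $\phi$. These vanish for $\|y\|^2\ge10$, so they are bounded independently of the dimension. The Hessian of $\sum_s\chi(\rho_{s-1})\phi(\rho_s)$ is thus block tridiagonal with bounded blocks, and its operator norm is at most an absolute constant. Moreover $H(0)\le0$ and $H\ge-T$. We enlarge $L_0$ so that also $\omega_s\le L_0$.

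(b) Since $\rho_T\ge1/2$, there is a first $s$ with $\rho_s>1/4$. Then $\chi(\rho_{s-1})=1$. Put $r=\sqrt{\rho_s}$. Convexity and $\pi(u_s)=0$ give $\langle\nabla\pi(x_s),x_s-u_s\rangle\ge\pi(x_s)$. Taking the inner product of \eqref{eq:gradH} with $(x_s-u_s)/r$ yields $\|\nabla H(x)\|\ge\pi(x_s)/r+\omega_sr$. If $r\le3$, then $\omega_s\ge1/5$ and $r>1/2$. If $r>3$, then $\pi(x_s)/r\ge(r-2)^2/(2r)\ge1/6$.

(c) The replacement vector has mean $u_s$, and its squared distance from $u_s$ is $N-2+1=N-1$.

(d) The numbers $\rho_s$, and hence $\ell(x)$ and the $\omega_s$, depend on the hidden vectors only through these inner products. For $s\ge\ell(x)+2$ we have $\rho_{s-1},\rho_s\ge1/2$, so $\omega_s=0$. Only revealed vectors therefore occur explicitly in the answer.
\end{proof}

\noindent\textbf{Lemma 3} (cf.\ \cite{ws,carmon})\textbf{.} \textit{Let $u$ be uniform on the unit sphere of $\mathbb R^{d_0}$, and let $Q\le d_0$. Suppose that each of $y_1,\dots,y_Q$ is a measurable function of the inner products of $u$ with the earlier ones. With probability at least $1-2Qe^{-d_0/(8Q)}$, we have $|\langle y_r,u\rangle|\le\|y_r\|/2$ for all $r$.}
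\begin{proof}
By a fixed measurable rule, choose successively orthonormal vectors $e_r$ with $y_r\in\operatorname{span}(e_1,\dots,e_r)$. By induction, $e_r$ is a function of $\langle e_1,u\rangle,\dots,\langle e_{r-1},u\rangle$. Given these numbers, the component of $u$ orthogonal to $e_1,\dots,e_{r-1}$ is uniform on a sphere in that orthogonal complement. Hence $(\langle e_r,u\rangle)_{r\le Q}$ has the law of the first $Q$ coordinates of $u$. One coordinate exceeds $z$ in absolute value with probability at most $2e^{-d_0z^2/2}$ \cite[Lemma 2.2]{ball}. Take $z=1/(2\sqrt Q)$. With the stated probability, the projection of $u$ on $\operatorname{span}(e_1,\dots,e_Q)$ has norm at most $1/2$.
\end{proof}

\section{Proof of Theorem 1}
Put $c_0=1/20$, $R=K/\tau$ and $\alpha=\eta L\nu\le c_0$. Write $b_1^2$ and $b_2^2$ for the second and third terms of \eqref{eq:sharp}, with $b_1,b_2\ge0$. For an array $x$, let $\Av[x]=\frac1{m\nu}\sum_{j,i}D_{j,i}x_{j,i}$, which is a weighted average. Since $\sum_{j,i}D_{j,i}M_{il}\le\tau$ for each $l$, every nonnegative array satisfies
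\begin{equation}\label{eq:av}
\Av\Big[\Big(\sum_{y<j}\sum_lM_{il}D_{y,l}x_{y,l}\Big)_{j,i}\Big]\le\tau\Av[x].
\end{equation}
Within a period, $\bar\theta_{(j)}=\frac1m\sum_i\theta_{j,i}$ denotes the mean model after $j$ iterations.

\subsection{Upper Bound}
Condition on the history up to the start $\bar\theta$ of a period. Write $\|X\|_*=(\E\|X\|^2)^{1/2}$, $\gamma=\|\nabla F(\bar\theta)\|$ and $\delta_{j,i}=\|\theta_{j,i}-\bar\theta\|_*$. The $\delta_{j,i}$ are finite by induction on $j$. The noises $\zeta_{j,i}=g(\theta_{j,i};\xi_{j,i})-\nabla F(\theta_{j,i})$ have mean zero and are pairwise orthogonal.

\emph{Step 1: the noise level.} Let $\delta_{\max}=\max_{j<\tau,\,i}\delta_{j,i}$. By \underline{A1}, each $\|\zeta_{j,i}\|_*$ is at most $\varsigma:=\sigma+\sqrt\beta(\gamma+L\delta_{\max})$. From \eqref{eq:update},
\begin{equation}\label{eq:drift}
\delta_{j,i}\le\eta\sum_{y<j}\sum_lM_{il}D_{y,l}(\gamma+L\delta_{y,l})+\eta\varsigma\Gamma_{j,i}.
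\end{equation}
As $\Gamma_{j,i}\le\sqrt\tau$, condition \eqref{eq:step} gives $L\delta_{\max}\le c_0(\gamma+L\delta_{\max})+\eta L\sqrt\tau\sigma$. Thus $\gamma+L\delta_{\max}\le(\gamma+\eta L\sqrt\tau\sigma)/(1-c_0)$, and
\begin{equation}\label{eq:noise}
\varsigma\le(\sigma+\sqrt\beta\,\gamma)/(1-c_0).
\end{equation}

\emph{Step 2: the mean drift.} Averaging \eqref{eq:drift} and using \eqref{eq:av} gives $\Av[\delta]\le\eta\tau(\gamma+L\Av[\delta])+\eta\varsigma\Gamma$. With \eqref{eq:step}, \eqref{eq:noise} and $\Gamma\le\sqrt\tau$, this yields
\begin{equation}\label{eq:meandrift}
L\Av[\delta]\le\frac{c_0\gamma+b_2}{(1-c_0)^2}\le\frac\gamma{16}+\frac98b_2 .
\end{equation}

\emph{Step 3: descent over one period.} Since $\mathbf M$ is doubly stochastic,
\[
\bar\theta_{(\tau)}=\bar\theta-\eta\nu\big(\nabla F(\bar\theta)+e+\Av[\zeta]\big),\qquad e=\Av[\nabla F(\theta)]-\nabla F(\bar\theta).
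\]
By Minkowski's inequality and \eqref{eq:meandrift}, $\|e\|_*^2\le(L\Av[\delta])^2\le\gamma^2/128+3b_2^2$. By orthogonality, $\|\Av[\zeta]\|_*^2\le Z^2:=\varsigma^2\nu_2/(m\nu^2)$. From \eqref{eq:noise}, $\nu_2\le\nu$ and $\eta L\beta/m\le c_0$, we get $\alpha Z^2\le\frac94(b_1^2+c_0\gamma^2)$. Smoothness and $\gamma\|e\|_*\le\gamma^2/4+\|e\|_*^2$ now give
\[
\frac{\E F(\bar\theta_{(\tau)})-F(\bar\theta)}{\eta\nu}\le-\gamma^2+\gamma\|e\|_*+\frac{3\alpha}2\big(\gamma^2+\|e\|_*^2+Z^2\big)\le-\frac{\gamma^2}3+4(b_1^2+b_2^2).
\]
Summing over the $R$ periods, the mean of $\E\gamma^2$ is at most $3\Delta/(\eta\nu R)+12(b_1^2+b_2^2)$.

\emph{Step 4: iterations inside a period.} The same estimates, applied to the first $j$ iterations, give
\[
\|\nabla F(\bar\theta_{(j)})\|_*\le\gamma+\alpha\big(\gamma+L\Av[\delta]+Z\big)\le1.13\gamma+0.34b_1+0.06b_2 .
\]
By the Cauchy--Schwarz inequality, the square is at most $2(\gamma^2+b_1^2+b_2^2)$. Hence $\mathcal E\le6\Delta/(\eta\nu R)+26(b_1^2+b_2^2)\le26\psi_1^{(\mathrm S)}$.

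\subsection{Lower Bound}
It suffices to give one instance for each term, since the largest term is at least a third of the sum. Periods are numbered $r=0,\dots,R-1$, and expectations are now unconditional.

\emph{First term.} Take exact gradients of $F(z)=\lambda z^2/2$ with $\lambda\le L$, and $\bar\theta_0>0$ with $F(\bar\theta_0)=\Delta$. In a period starting from $\bar\theta>0$, induction in \eqref{eq:update} gives $0\le\theta_{j,i}\le\bar\theta$. Therefore
\begin{equation}\label{eq:contract}
(1-\eta\lambda\nu)\bar\theta\le\bar\theta_{(j)}\le\bar\theta\qquad(0\le j\le\tau).
\end{equation}
Choose $\lambda=\min\{L,1/(4\eta\nu R)\}$. Then $\bar\theta_k\ge(1-\frac1{4R})^R\bar\theta_0\ge\frac34\bar\theta_0$ for all $k$, so $\mathcal E\ge\frac98\lambda\Delta$. This is at least $L\Delta/24$ if $\alpha R<6$, and it equals $9\tau\Delta/(32\nu\eta K)$ otherwise.

Assume from now on that $\alpha R\ge6$. Then $R\ge120$, and at least a third of the periods have $r\ge3/\alpha$. The other two instances start at the minimizer $\bar\theta_0=0$ and have additive $\mathcal N(0,\sigma^2)$ noise.

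\emph{Second term.} Take $F(z)=Lz^2/2$. With $\mathbf D_j=\operatorname{diag}(D_{j,1},\dots,D_{j,m})$, the vector of local models obeys
\[
\theta_{j+1}=(\mathbf I-\eta L\mathbf M\mathbf D_j)\theta_j-\eta\mathbf M\mathbf D_j\zeta_j .
\]
A product of at most $\tau$ matrices $\mathbf I-\eta L\mathbf M\mathbf D_j$ differs from $\mathbf I$ by at most $e^{c_0}-1<0.1$ in the $\ell_1$ operator norm. So the coefficient of $\zeta_{j,i}$ in $\bar\theta_{(\tau)}$ has absolute value at least $0.9\eta D_{j,i}/m$. By \eqref{eq:contract} and linearity, each later period, whole or partial, multiplies this coefficient by at least $1-\alpha$. The noises are independent. For every $k$ in a period $r\ge3/\alpha$, it follows that
\[
\E F'(\bar\theta_k)^2\ge0.81\frac{\eta^2L^2\sigma^2\nu_2}m\sum_{s=1}^{\lfloor1/\alpha\rfloor}(1-\alpha)^{2s}\ge\frac{0.81}{32}\,b_1^2 .
\]

\emph{Third term.} Take $F'(z)=\frac L3(2z+|z|)$, so that $\frac L3|z|\le|F'(z)|\le L|z|$. Split \eqref{eq:update} as $\theta_{j,i}=\bar\theta-X_{j,i}-N_{j,i}$, where $X$ collects the true gradients and $N$ the noises. Then $N_{j,i}\sim\mathcal N(0,\eta^2\sigma^2\Gamma_{j,i}^2)$ is independent of $\bar\theta$. Put
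\[
Y=\Av[\E|\theta|],\qquad\varrho=\Av[\E|N|]=\sqrt{2/\pi}\,\eta\sigma\Gamma .
\]
By \eqref{eq:av}, $\Av[\E|X|]\le c_0Y$. By symmetry of the noise, $\E|\bar\theta-N_{j,i}|\ge\E|N_{j,i}|$. Hence
\begin{equation}\label{eq:Y}
\frac\varrho{1+c_0}\le Y\le\frac{\E|\bar\theta|+\varrho}{1-c_0}.
\end{equation}
Also $\Av[\E\theta]\ge\E\bar\theta-c_0Y$. As $(1-2c_0)/(1+c_0)=6/7$, we obtain
\[
\E\bar\theta_{(\tau)}=\E\bar\theta-\frac\alpha3\big(2\Av[\E\theta]+Y\big)\le\Big(1-\frac{2\alpha}3\Big)\E\bar\theta-\frac{2\alpha}3\cdot\frac{3\varrho}7 .
\]
So a period $r\ge3/\alpha$ starts with $\E\bar\theta\le-\frac37(1-e^{-2})\varrho\le-\varrho/3$. Inside that period, $\bar\theta_{(j)}-\bar\theta$ is the sum of a centered noise independent of $\bar\theta$ and a gradient part of mean absolute value at most $\alpha Y$. By Jensen's inequality and \eqref{eq:Y},
\[
\E|\bar\theta_{(j)}|\ge\E|\bar\theta|-c_0Y\ge\tfrac{18}{19}\E|\bar\theta|-\tfrac1{19}\varrho\ge\varrho/4 .
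\]
Thus $\E F'(\bar\theta_{(j)})^2\ge(L\varrho/12)^2\ge b_2^2/230$. \hfill$\square$

\section{Proof of Theorem 2}
\subsection{Upper Bound}
In Algorithm 1, each of lines 4--7 takes at most $t(\mathcal P)$ iterations, and one pass through the loop costs at most $2c(\mathcal P)$. The deadline and the budget are therefore respected. If $R(\mathcal P)\ge4$, then $R\ge R(\mathcal P)/8$, and Lemma 1 bounds the error by $16\Psi(R(\mathcal P),n(\mathcal P))$. Smoothness gives $\|\nabla F(\bar\theta_0)\|^2\le2L\Delta$. This covers the term $L\Delta$ in \eqref{eq:main}, and also the case $R(\mathcal P)<4$, in which $\Psi>L\Delta/4$.

\subsection{Patterns and Levels}
The \emph{pattern} of a run lists which jobs, D2D messages and uploads took place and when, without their contents. It determines the cost. There are at most $2^{K(2m+Em^2)}$ patterns.

For jobs $w,v$ of a pattern, write $w\prec v$ if the result of $w$ can reach the agent of $v$ before $v$ starts. It may travel by being stored, through the pattern's messages and uploads, and through broadcasts. This is a strict partial order. Fix an integer $n\ge1$, and define levels $\lev(v)\in\{0,1,\dots\}$ recursively by
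\begin{equation}\label{eq:level}
\lev(v)\ge s\iff\text{at least $n$ jobs $w\prec v$ have }\lev(w)\ge s-1\qquad(s\ge1).
\end{equation}
By transitivity, $w\prec v$ implies $\lev(w)\le\lev(v)$.

Lemma 4 shows that a pattern with many levels contains a short and cheap plan. Lemma 5 shows that a protocol advances by at most one block of $H$ per level.

\smallskip\noindent\textbf{Lemma 4.} \textit{Suppose that a pattern of cost at most $B'$, where $B'>0$, contains a job of level at least $S\ge1$. Then there is a plan with $n(\mathcal P)=n$, $t(\mathcal P)\le3K/S$ and $c(\mathcal P)\le6B'/S$.}
\begin{proof}
For $0\le s\le S$, let $v_s$ be a job of level at least $s$ with the earliest start, and let $k_s$ be its starting iteration. By \eqref{eq:level}, $k_0<\dots<k_S$. Consider the disjoint windows $I_s=\{k_{s-1},\dots,k_s-1\}$ for $1\le s\le S$. Let $B_s$ be the cost of the jobs started, and of the messages and uploads made, in $I_s$. Let $z_s\in\{0,1\}$ indicate whether $I_s$ contains a server phase. We have $\sum_s|I_s|\le K$, $\sum_s\tau z_s\le K$ and $\sum_sB_s\le B'$. Hence some $s$ satisfies
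\[
\frac{|I_s|+\tau z_s}K+\frac{B_s}{B'}\le\frac3S .
\]

Choose $n$ jobs $w\prec v_s$ of level at least $s-1$. None starts before $k_{s-1}$. So these jobs, and the routes from them to $v_s$, lie within $I_s$. If agent $i$ performs $n_i$ of them, then $n_ih_i\le|I_s|$.

Take as roots the agent of $v_s$ and all agents that upload in $I_s$. Let $G_s$ be the graph of edges that carry a message in $I_s$. Follow the route of a chosen job until its first upload, or until its end if it has none. This shows that the job's agent is within distance $E|I_s|$ of a root in $G_s$. Breadth-first search from all roots in $G_s$, stopped at depth $E|I_s|$, therefore gives a forest containing all these agents.

The forest has no more edges than there are D2D messages in $I_s$. If it has $q\ge2$ roots, then $I_s$ contains at least $q-1\ge q/2$ uploads, and $z_s=1$. Thus $t(\mathcal P)\le|I_s|+\tau z_s$ and $c(\mathcal P)\le2B_s$.
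\end{proof}

In the next lemma, the output is regarded as the query point of one extra \emph{final job}, which is preceded by all other jobs.

\smallskip\noindent\textbf{Lemma 5.} \textit{Let $N=4n-3$, and let the $u_{s,j}$ be independent and uniform on the unit sphere. If $d_0$ is large enough in terms of $m,E,K,T,N$, then every protocol run with the oracle $\tilde g$ has the following property with probability at least $3/4$: the query point $x^v$ of every job $v$ satisfies $\ell(x^v)\le\lev(v)$.}
\begin{proof}
\emph{Removing adaptivity of the pattern.} Attach an independent sample $\xi$ to each pair of an agent and a starting iteration. For a fixed pattern $\Pi$, define the \emph{forced run} as follows. Exactly the actions of $\Pi$ take place. The content of an action is the one prescribed by the protocol for the actor's history, or $0$ if the protocol prescribes no such action. In a forced run, the absence of a message carries no information. So $x^v$ is a function of the seed and the answers to the jobs $w\prec v$. By induction over time, an actual run with pattern $\Pi$ coincides with the forced run for $\Pi$. It is therefore enough to prove the claim for all forced runs at once.

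\emph{Unrevealed vectors stay hidden.} Fix $\Pi$, a job $v$ and a pair $(s,j)$. Condition on the seed, all samples, and all hidden vectors except $u=u_{s,j}$. List the jobs $w\prec v$ in an order extending $\prec$, followed by $v$. There are at most $Q=mK+1$ of them. Let $y_1,y_2,\dots$ be the $(s,j)$ components of their query points, replaced by $0$ after the first listed call that reveals $(s,j)$. By Lemma 2(d), each $y_r$ is a function of $\langle y_1,u\rangle,\dots,\langle y_{r-1},u\rangle$. By Lemma 3, except with probability $2Qe^{-d_0/(8Q)}$,
\begin{equation}\label{eq:hidden}
\text{either some $w\prec v$ reveals $(s,j)$, or }\ |\langle x^v_{s,j},u_{s,j}\rangle|\le\tfrac12\|x^v_{s,j}\| .
\end{equation}
Choose $d_0\ge Q$ so that $2^{K(2m+Em^2)}\cdot QTN\cdot2Qe^{-d_0/(8Q)}\le1/4$. With probability at least $3/4$, \eqref{eq:hidden} then holds for all $\Pi,v,s,j$. We work on this event.

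\emph{Induction along $\prec$.} Suppose that the claim holds for all $w\prec v$, and let $\lev(v)<s\le T$. Each $w\prec v$ has $\ell(x^w)\le\lev(w)<s$. So it reveals at most one pair of block $s$, and does so only if $\lev(w)\ge s-1$. By \eqref{eq:level}, there are at most $n-1<N/4$ such jobs. For each of the remaining indices $j$, \eqref{eq:hidden} gives
\[
\big\|x^v_{s,j}-N^{-1/2}u_{s,j}\big\|^2\ge\|x^v_{s,j}\|^2-\frac{\|x^v_{s,j}\|}{\sqrt N}+\frac1N\ge\frac3{4N}.
\]
Hence $\rho_s\ge9/16>1/2$ at $x^v$. This holds for every $s>\lev(v)$, so $\ell(x^v)\le\lev(v)$.
\end{proof}

\subsection{Lower Bound}
Assume without loss of generality that $\bar\theta_0=0$. Let $\psi>\psi^*(K,B)$, and fix a protocol with expected cost at most $B$ and worst-case error below $\psi$. Put
\[
A=\sqrt{200\psi},\qquad T=\Big\lfloor\frac{L\Delta}{L_0A^2}\Big\rfloor,\qquad n=1+\Big\lfloor\frac{\beta+\sigma^2/\psi}{800L_0^2}\Big\rfloor,\qquad N=4n-3 .
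\]
If $T\le1$, then $\psi_1^{(\mathrm F)}\le L\Delta\le400L_0\psi$. Suppose that $T\ge2$, and define
\[
F(\theta)=\frac{L_0A^2}L\,H(x),\qquad g(\theta;\xi)=A\,\tilde g(x;\xi),\qquad\text{where }x=\frac{L\theta}{L_0A}.
\]
By Lemma 2, $F$ is $L$-smooth, its initial gap is at most $\Delta$, and $g$ is unbiased. The noise vanishes where $\ell(x)=T$. Where $\ell(x)<T$, we have $\|\nabla F(\theta)\|^2\ge A^2/100=2\psi$ and
\[
\|g(\theta;\xi)-\nabla F(\theta)\|^2\le800L_0^2\psi(n-1)\le\beta\psi+\sigma^2\le\beta\|\nabla F(\theta)\|^2+\sigma^2 .
\]
So $(F,g)$ is an instance for every choice of the hidden vectors.

Draw the hidden vectors as in Lemma 5. By Markov's inequality, the cost is at most $4B$ with probability at least $3/4$. Suppose that no pattern of cost at most $4B$ contains an ordinary job of level at least $T-1$. In such patterns, the final job has level at most $T-1$. By Lemma 5, the output then has $\ell<T$ with probability at least $1/2$, so $\E\|\nabla F(\hat\theta)\|^2\ge\psi$. This contradicts the choice of the protocol.

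Lemma 4 therefore applies with $S=T-1\ge T/2$ and $B'=4B$. It gives a plan with $n(\mathcal P)=n$ and
\[
R(\mathcal P)\ge\frac T{48}\ge\frac{L\Delta}{19200L_0\psi}.
\]
The choice of $n$ gives $\beta/n\le800L_0^2$ and $\sigma^2/n\le800L_0^2\psi$. Hence $\Psi(R(\mathcal P),n)$ is at most an absolute constant times $\psi$. In both cases $\psi_1^{(\mathrm F)}=O(\psi)$, and letting $\psi$ decrease to $\psi^*(K,B)$ completes the proof. \hfill$\square$

\section{Proofs of Corollaries 1 and 2}
\begin{proof}[Proof of Corollary 1]
Let $(a,t)$ be an admissible pair. Take a breadth-first forest of depth at most $Et$ from the centers of an optimal cover. Delete non-root leaves until $a$ vertices remain, which is possible since $\kappa\le a$. Set all $n_i=t$. This plan has batch size $at$, duration $t$ and cost at most $c(a,t)$.

Conversely, consider a plan with batch size $n$, duration $t$ and cost $c$. If $n\le t$, the pair $(1,n)$ is at least as good. Otherwise let $a=\lceil n/t\rceil$, so that $n\le at\le2n$. The forest has $f+q\ge a$ vertices, so $\kappa(a,Et)\le q$ and $(a,t)$ is admissible. Moreover $W(a-1)\le Wf+C_1(q-1)$, which gives $c(a,t)\le2c$. Since $\Psi$ is nonincreasing in both arguments and $\Psi(R/2,n)\le2\Psi(R,n)$, the claim follows from \underline{T2}.
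\end{proof}

\begin{proof}[Proof of Corollary 2]
Let $r=E\tau$, and let $V_i$ be the number of agents within distance $r$ of $i$. Row $i$ of $\mathbf P^r$ sums to $1$ and is supported on these agents. By the Cauchy--Schwarz inequality, $1/V_i\le(\mathbf P^{2r})_{ii}$, so $\sum_i1/V_i\le\Lambda$.

Draw $k=\lceil2\Lambda\rceil\le3\Lambda$ independent uniform centers. Agent $i$ is farther than $r$ from all of them with probability $(1-V_i/m)^k\le m/(kV_i)$. The expected number of uncovered agents is thus at most $m/2$. Hence $\kappa(a,r)\le3\Lambda$ for $a=\lceil m/2\rceil$.

Use the plan built from $(a,\tau)$ in the previous proof, and run Algorithm 1 with $R(\mathcal P)=K/\tau$. It makes at most $K/(4\tau)$ updates. Each uses at most $m\tau$ jobs, $2(a-1)\le m$ D2D messages and $3\Lambda$ uploads. By Appendix C-A, the error is at most $16\Psi(K/\tau,m\tau/2)$, which implies \eqref{eq:c2}.
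\end{proof}

\end{document}
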